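# QUADRATIC CONVERGENCE OF A PREDICTOR-CORRECTOR INTERIOR-POINT ALGORITHM FOR EVERY MONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM THAT IS NOT STRONGLY INFEASIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Monteiro proved that a predictor-corrector infeasible-interior-point algorithm for the monotone semidefinite linear complementarity problem converges quadratically when a strictly complementary solution exists. We present an algorithm whose residual and complementarity gap converge to zero Q-quadratically whenever the problem is not strongly infeasible. This condition is necessary, and it does not imply that a solution exists. In exact arithmetic, the cost of an iteration is bounded by a problem-dependent constant. Under the usual hypothesis that some solution is bounded by a given multiple of the starting point, and still without strict complementarity, each iteration costs $\mathcal O(n^6)$ operations with an absolute constant, the iteration bound is polynomial, and the iterates converge R-quadratically to a maximally complementary solution.

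**Key words.** semidefinite linear complementarity problem, infeasible-interior-point algorithm, quadratic convergence, strict complementarity, weak infeasibility

**AMS subject classifications.** 90C22, 90C33, 90C51, 65K05

## 1. Introduction.

We write $\mathcal S$ for the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\mathrm{tr}(XY)$, and $\mathcal S_+$ for its positive semidefinite cone. Put $N=n(n+1)/2$, $\mathcal V=\mathcal S\times\mathcal S$, and $\mathcal C=\mathcal S_+\times\mathcal S_+$. Given a surjective linear map $M:\mathcal V\to\Re^N$ and $b\in\Re^N$, let $\mathcal F=\{Z\in\mathcal V:MZ=b\}$. The semidefinite linear complementarity problem (SDLCP) is to

$$\text{find } (X,Y)\in\mathcal F\cap\mathcal C\ \text{ with }\ X\bullet Y=0. \tag{1.1}$$

Our standing assumption is monotonicity: $U\bullet V\ge0$ for all $(U,V)\in\ker M$. The problem is *strongly infeasible* if $\mathrm{dist}(\mathcal F,\mathcal C)>0$.

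Kojima, Shida, and Shindoh [7] introduced a predictor-corrector algorithm for (1.1) that uses the Alizadeh–Haeberly–Overton (AHO) direction [1]. Lu and Monteiro [9, Theorem 3.6] proved the quadratic convergence of a corrected version under two assumptions: some solution is bounded by a given multiple of the starting point, and some solution is strictly complementary, that is, $X^*+Y^*\succ0$. Strict complementarity is also assumed in the superlinear convergence results of [6, 10, 15] and in the analysis of AHO paths in [16].

For ordinary linear complementarity problems, high-order methods avoid strict complementarity [19]. For semidefinite programs, the nonsmooth Newton method of [5] avoids it under a nondegeneracy condition. The closest result to ours is due to Mohammad-Nezhad, Sampourmahani, and Terlaky [11, Theorem 2]. They treat primal-dual strictly feasible semidefinite programs and obtain Q-order $(p+1)/\rho$ with a predictor of degree $p\ge\rho$. Their method must be given an exponent $\rho$ for which the weighted central paths are analytic in $\mu^{1/\rho}$, and their theorem assumes a uniform regularity condition on the predictor. Even for the central path alone, the bound on this exponent in [2] is exponential.

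This paper has two aims. The first is to remove both assumptions of [9, Theorem 3.6]. We obtain Q-quadratic convergence of the residual and the gap for every monotone SDLCP that is not strongly infeasible. No weaker assumption is possible, since on a strongly infeasible problem the residual is bounded away from zero on $\mathcal C$. The result covers feasible primal-dual pairs of semidefinite programs with a positive duality gap or an unattained optimum. It also covers weakly infeasible problems, such as the one with $n=2$ and $\mathcal F=\{X_{11}=0,\ X_{12}=1,\ Y_{22}=0\}$. In these cases the iterates themselves must diverge.

The second aim is to show that the loss of strict complementarity alone does not call for a predictor of high degree. Under the first assumption of [9], our iterations cost $\mathcal O(n^6)$ operations, the order of one dense Newton step. The main ingredient is a rigidity property of the limiting eigenspaces of the central path (Lemma 4.2), which allows us to compute them by a quadratically convergent iteration.

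Our algorithm keeps the infeasible start and the AHO corrector of [7, 9], but its neighborhood and predictors are different. The global analysis adapts techniques of [12, 17]. The predictor of section 3 rests on fractional power series, as do the method of [11] and the endgame of [13]. Concerning section 4, the scaled central path was analyzed in [4] for a class of problems with exponents $0,\frac12,1$, eigenvalue decay rates were used to detect ranks in [18], and multiplicative updates appear in [14].

Section 2 gives the algorithm and its global properties. Sections 3 and 4 define and analyze its two predictors. Section 5 contains the main theorem.

**1.1. Notation.** The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and $H_I(W)=(W+W^T)/2$. The space $\mathcal V$ carries the product inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For $Z=(X,Y)$, we write $Z\succ0$ if $X,Y\succ0$. For nonnegative quantities, $f=\Theta(g)$ means $f=\mathcal O(g)$ and $g=\mathcal O(f)$. Implied constants may depend on the problem, except in operation counts, where they are absolute. Computations are exact. An arithmetic operation, comparison, square root, logarithm, exponential, or rounding counts as one operation.

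## 2. A predictor-corrector interior-point algorithm.

The starting point in [7, 9] is $\sqrt{\mu^0}(I,I)$. After dividing $\mathcal F$ by $\sqrt{\mu^0}$, we may take it to be $Z^0=(I,I)$. Given $\omega^*\ge1$, Hypothesis 2.1 of [7] then reads as follows. We assume it only where we say so.

*Hypothesis* H. Problem (1.1) has a solution with $X^*\preceq\omega^*I$ and $Y^*\preceq\omega^*I$.

Let $r=MZ^0-b$ and $\mathcal F(\theta)=\{Z:MZ=b+\theta r\}$. By monotonicity,

$$X\bullet V+U\bullet Y\le X\bullet Y+U\bullet V\qquad\forall\,(X,Y),(U,V)\in\mathcal F(\theta). \tag{2.1}$$

The set of $\theta$ for which $\mathcal F(\theta)$ contains some $Z\succ0$ is an open interval containing $1$. Let $\theta_*\in[0,1)$ be the infimum of its positive elements.

We use two known facts. First, a monotone affine subspace of dimension $N$ that contains a positive definite pair contains, for each $\tau>0$, exactly one such pair with $XY=\tau I$ [8]. This defines the central path

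$$Z(\theta)=(X(\theta),Y(\theta))\in\mathcal F(\theta),\qquad Z(\theta)\succ0,\qquad X(\theta)Y(\theta)=\theta I\qquad(\theta_*<\theta\le1),$$

which is a semialgebraic map. Second, a semialgebraic function on $(0,1]$ is given near $0$ by a convergent Puiseux series, that is, a Laurent series in a root of $\theta$ with finitely many negative powers (see [3] and [2, section 4]).

For $Z=(X,Y)\succ0$ and $\tau>0$, define

$$\begin{aligned}
\|(U,V)\|_{Z,\tau}&=\big(\|X^{-1/2}UX^{-1/2}\|_F^2+\tau^{-2}\|X^{1/2}VX^{1/2}\|_F^2\big)^{1/2},\\
d(Z,\tau)&=\|\tau^{-1}X^{1/2}YX^{1/2}-I\|_F,\\
f(Z,\tau)&=\min\{\|W-Z\|_{Z,\tau}:W\in\mathcal F(\tau)\},\\
\sigma(Z,\tau)&=d(Z,\tau)+3f(Z,\tau).
\end{aligned}$$

Our neighborhood is $\mathcal N(\tau)=\{Z\in\mathcal F(\tau):Z\succ0,\ d(Z,\tau)\le0.01\}$. Its points satisfy

$$0.99\,n\tau\le X\bullet Y\le1.01\,n\tau,\qquad 0.99\,\tau X^{-1}\preceq Y. \tag{2.2}$$

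The local norm and $d$ are *scale invariant*: they do not change if $(X,Y)\mapsto(GXG^T,\lambda G^{-T}YG^{-1})$ is applied to all pairs and $\tau$ is replaced by $\lambda\tau$, where $G$ is nonsingular and $\lambda>0$.

Put $\Phi(Z)=(MZ,H_I(XY))$. The *AHO step with target $\tau$* is the full Newton step for the equation $\Phi(Z)=(b+\tau r,\tau I)$. We denote by $\mathrm{Cor}(Z,\tau)$ the result of two such steps from $Z$.

LEMMA 2.1. *Let $Z\succ0$ and $\sigma=\sigma(Z,\tau)\le0.1$. Then $\Phi'(Z)$ is nonsingular, and the AHO step yields $Z^+\succ0$ in $\mathcal F(\tau)$ with $d(Z^+,\tau)\le4\sigma^2$. Consequently, $\mathrm{Cor}(Z,\tau)\in\mathcal N(\tau)$ and $d(\mathrm{Cor}(Z,\tau),\tau)\le64\sigma^4$.*

*Proof.* Write $d=d(Z,\tau)$ and $f=f(Z,\tau)$. For a solution $(dX,dY)$ of the Newton system, put

$$U=X^{-1/2}dX\,X^{-1/2},\quad V=\tau^{-1}X^{1/2}dY\,X^{1/2},\quad E=\tau^{-1}X^{1/2}YX^{1/2}-I,$$

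and $s=\|(U,V)\|$. The matrix $W=U+V+E+UE$ is similar to $\tau^{-1}(X\,dY+dX\,Y+XY-\tau I)$, which is skew-symmetric. Hence $\mathrm{tr}(W^2)\le0$, so the symmetric part of $W$ has Frobenius norm at most that of its skew part. The latter is the skew part of $UE$. Therefore

$$\|U+V+E\|_F\le\|UE-H_I(UE)\|_F+\|H_I(UE)\|_F\le\sqrt2\,sd.$$

Let $(U_0,V_0)$, of norm $f$, be the similarly scaled displacement from $Z$ to the nearest point of $\mathcal F(\tau)$. Since $(U-U_0)\bullet(V-V_0)\ge0$, we have

$$s\le f+\|U+V-U_0-V_0\|_F\le d+\sqrt2\,sd+(1+\sqrt2)f.$$

Thus $s\le1.17\sigma$. For the homogeneous system the same computation gives $s\le\sqrt2\,sd$, so $\Phi'(Z)$ is nonsingular.

Both $I+U$ and $I+E+V$ are positive definite, whence $Z^+\succ0$. The number $d(Z^+,\tau)$ is the Euclidean norm of the vector of eigenvalues of $(I+U)(I+E+V)-I$. It is therefore at most

$$\|U+V+E+UE+UV\|_F\le(1+\sqrt2)sd+s^2/2\le4\sigma^2.\qquad\square$$

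LEMMA 2.2. *If $Z\in\mathcal N(\theta)$ and $0<\theta\le1$, then $\|Z(\theta)-Z\|_{Z,\theta}\le2.5\,d(Z,\theta)$.*

*Proof.* Scale so that $Z$ becomes $(I,I+E)$ and $Z(\theta)$ becomes $(P,P^{-1})$. Put $d=\|E\|_F$ and $u=\|P-I\|_F$. Monotonicity gives

$$u^2/(1+u)\le(P-I)\bullet(I-P^{-1})\le-(P-I)\bullet E\le ud.$$

Hence $u\le d/(1-d)\le1.02d$ and $\|P^{-1}-I-E\|_F\le d+u/(1-u)\le2.04d$. □

The algorithm has two modes, each with a predictor that tries to move from $\theta$ to $\theta^2$. The series mode uses an integer $K$ and the centering test

$$\|H_I(XY)-\tau I\|_F\le\tau^{14K}. \tag{2.3}$$

ALGORITHM A.

*Step* 0. Choose $\omega^*\ge1$. Set $\theta^0=1$ and $k=0$, and start in the scaling mode. Let $K$ be the first term of the sequence $1;\,1,2;\,1,2,3;\dots$

*Step* 1. If $\mathrm{tr}(X^k+Y^k)>3n\omega^*$, switch permanently to the series mode. Write $\theta=\theta^k$. If $\theta>1/2$, go to Step 4.

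*Step* 2 (predictor step). Call the series predictor (section 3) or the scaling predictor (section 4), according to the mode. Unless it returns a point $Z_p\succ0$ with $\sigma(Z_p,\theta^2)\le0.1$, go to Step 4.

*Step* 3 (corrector step). Compute $Z^+=\mathrm{Cor}(Z_p,\theta^2)$. In the series mode, go to Step 4 if $Z^+$ violates (2.3) with $\tau=\theta^2$. Otherwise, in either mode, set $Z^{k+1}=Z^+$ and $\theta^{k+1}=\theta^2$, and go to Step 5.

*Step* 4 (short step). Set

$$\varphi_k=\min_{W\in\mathcal F}\|W-Z^k\|_{Z^k,\theta},\qquad\alpha_k=\frac1{50(\sqrt n+\varphi_k)},$$

$\theta^{k+1}=(1-\alpha_k)\theta$, and $Z^{k+1}=\mathrm{Cor}(Z^k,\theta^{k+1})$. In the series mode, advance $K$ to the next term of its sequence.

*Step* 5. Increase $k$ by one and return to Step 1.

An iteration that skips Step 4 is a *long step*. The next two lemmas hold whatever the predictors return.

LEMMA 2.3. *We have $Z^k\in\mathcal N(\theta^k)$ for all $k$, and $\theta^k\downarrow\theta_*$. Moreover, $\theta_*>0$ if and only if* (1.1) *is strongly infeasible. In that case $\|Z^k\|\to\infty$, and for every accumulation point $(\bar X,\bar Y)$ of $Z^k/\|Z^k\|$, the function $\ell(X,Y)=\bar Y\bullet X+\bar X\bullet Y$ is nonnegative on $\mathcal C$ and is a negative constant on $\mathcal F$.*

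*Proof.* If $W\in\mathcal F$, then $Z^k+\alpha_k(W-Z^k)\in\mathcal F((1-\alpha_k)\theta^k)$. So in Step 4,

$$\sigma(Z^k,\theta^{k+1})\le\frac{0.01+\alpha_k\sqrt n+3\alpha_k\varphi_k}{1-\alpha_k}\le\frac{0.07}{0.98}<0.1.$$

The first claim follows by induction from Lemma 2.1.

Suppose that $\theta^k\downarrow\bar\theta>\theta_*$. Join a positive definite point of $\mathcal F(\bar\theta)$ to $Z^0$ by a segment. Applying (2.1) with $(U,V)$ on this segment shows that $\{Z^k\}$ is bounded. By (2.2), so is $\{(X^k)^{-1}\}$. Hence $\varphi_k$ is bounded and $\theta^k\to0$, a contradiction.

If $\theta_*=0$, then clearly $\mathrm{dist}(\mathcal F,\mathcal C)=0$. Conversely, let this distance be zero and fix $\theta\in(0,1)$. Among the points $(1-\theta)W+\theta Z^0$ with $W\in\mathcal C$, some are arbitrarily close to $\mathcal F(\theta)$. Both components of each such point are $\succeq\theta I$, so $\mathcal F(\theta)$ contains a positive definite pair. Thus $\theta_*=0$.

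Now let $\theta_*>0$. By (2.2), an accumulation point of $\{Z^k\}$ would be a positive definite point of $\mathcal F(\theta_*)$, and there is none. So $\|Z^k\|\to\infty$. Dividing (2.1) by $\|Z^k\|$ and passing to the limit gives $\ell\le0$ on $\mathcal F(\theta_*)$. Hence $\ell$ is constant on each $\mathcal F(\theta)$. This constant is affine in $\theta$, nonpositive at $\theta_*$, and positive at $1$. It is therefore negative at $0$. Finally, $\ell\ge0$ on $\mathcal C$ because $\bar X,\bar Y\succeq0$. □

LEMMA 2.4. *If $Z^*$ solves* (1.1)*, $0<\theta\le1$, and $Z\in\mathcal N(\theta)$, then*

$$\mathrm{tr}(X+Y)+\frac{1-\theta}{\theta}(X^*\bullet Y+X\bullet Y^*)\le1.01n+\theta n+(1-\theta)\,\mathrm{tr}(X^*+Y^*). \tag{2.4}$$

*Under Hypothesis* H*, the algorithm stays in the scaling mode and $\theta^k\le\exp\big(-k/(155\,n(\omega^*)^2)\big)$.*

*Proof.* Inequality (2.4) follows from (2.2) and from (2.1) with $(U,V)=(1-\theta)Z^*+\theta Z^0$. Under Hypothesis H we have $X^*+Y^*\preceq\omega^*I$, because $X^*Y^*=0$. Hence $\mathrm{tr}(X^k+Y^k)\le2.01n\omega^*$. Taking $W=Z^k+\theta^k(Z^*-Z^0)\in\mathcal F$ and using (2.2), we get

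$$\varphi_k\le\omega^*\big(\theta^k\,\mathrm{tr}\,(X^k)^{-1}+\mathrm{tr}\,X^k\big)\le2.1\,n(\omega^*)^2.$$

So $\alpha_k\ge1/(155n(\omega^*)^2)$ in a short step, while a long step at least halves $\theta^k$. □

## 3. The series predictor.

The predictor of this section allows the central path to have a pole and a branch point at $\theta=0$. The integer $K$ is a guess that covers the orders of both.

Starting at $Z^k$, take AHO steps with target $\theta$, if necessary, until the current point $Z=(X,Y)\in\mathcal N(\theta)$ satisfies (2.3) with $\tau=\theta$. This takes finitely many steps, by Lemmas 2.1 and 2.2. Put $E=H_I(XY)-\theta I$ and $t_1=\theta^{1/K}$. Since $\Phi'(Z)$ is nonsingular, there is a unique analytic curve $\zeta$ near $t_1$ with

$$\zeta(t_1)=Z,\qquad\Phi(\zeta(t))=(b+t^Kr,\ t^KI+E).$$

Its Taylor coefficients $Z_j=(X_j,Y_j)$ at $t_1$ solve AHO systems with a common matrix:

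$$\Phi'(Z)Z_j=\Big(c_jr,\ c_jI-\sum_{0<i<j}H_I(X_iY_{j-i})\Big),\qquad c_j=\binom Kjt_1^{K-j}\qquad(j\ge1).$$

Let $\pi$ be the Taylor polynomial of degree $14K^2$ of $t^{K^2}\zeta(t)$ at $t_1$. The predictor returns

$$Z_p=\theta^{-2K}\pi(t_1^2).$$

LEMMA 3.1. *Suppose that $\theta_*=0$. There are a positive integer $\bar K$ and $\bar\theta>0$ such that every iteration in the series mode with $K=\bar K$ and $\theta\le\bar\theta$ is a long step.*

*Proof.* The maps $Z(\tau)$ and $\Phi'(Z(\tau))^{-1}$ are semialgebraic on $(0,1]$. Fix $K=\bar K$ so that all exponents in their Puiseux series are multiples of $1/K$ and are at least $-K$. Then $z(t)=Z(t^K)$ extends holomorphically to a punctured disk about $0$. Extending $\Phi$ as a polynomial map to complex arguments, we have on a small such disk

$$\Phi(z(t))=(b+t^Kr,t^KI),\qquad z(t)=\mathcal O(|t|^{-K^2}),\qquad\Phi'(z(t))^{-1}=\mathcal O(|t|^{-K^2}).$$

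By Lemma 2.2 and $X(\tau)^{-1}=Y(\tau)/\tau$, every $(X,Y)\in\mathcal N(\tau)$ satisfies, for small $\tau$,

$$\|X\|=\mathcal O(\tau^{-K}),\qquad\|X^{-1}\|=\mathcal O(\tau^{-K-1}). \tag{3.1}$$

We first compare $\zeta$ with $z$. For complex $t$ with $|t-t_1|\le t_1/2$, consider the map

$$h=(U,V)\ \longmapsto\ \Phi'(z(t))^{-1}\big(0,\ E-H_I(UV)\big)$$

on the complex ball $\|h\|\le\theta^{11K}$. Its values are $\mathcal O(\theta^{13K})$, and its Lipschitz constant is $\mathcal O(\theta^{10K})$. For small $\theta$ it therefore has a unique fixed point $h(t)=\mathcal O(\theta^{13K})$. As a uniform limit of the fixed-point iterates, $h(t)$ is holomorphic in $t$. The fixed-point equation says that $\Phi(z(t)+h)=\Phi(z(t))+(0,E)$.

Next, $\theta^2d(Z,\theta)^2=\mathrm{tr}((XY-\theta I)^2)\le\|E\|_F^2$. Lemma 2.2 and (3.1) then give $Z-Z(\theta)=\mathcal O(\theta^{13K-1})$. So $Z-Z(\theta)$ lies in the ball and must equal $h(t_1)$. It follows that $\zeta=z+h$.

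Accordingly, split $\pi=\pi_z+\pi_h$. The function $t^{K^2}z(t)$ is holomorphic in a fixed disk about $0$, so

$$\pi_z(t_1^2)=\theta^{2K}Z(\theta^2)+\mathcal O(t_1^{14K^2})=\theta^{2K}Z(\theta^2)+\mathcal O(\theta^{14K}).$$

The function $t^{K^2}h(t)$ is $\mathcal O(\theta^{14K})$ on the disk of radius $t_1/2$ about $t_1$. Since $|t_1^2-t_1|\le t_1$ and the degree is fixed, Cauchy's estimates give $\pi_h(t_1^2)=\mathcal O(\theta^{14K})$.

With $\nu=\theta^2$, we conclude that $Z_p-Z(\nu)=\mathcal O(\theta^{12K})$. By (3.1),

$$\|Z_p-Z(\nu)\|_{Z(\nu),\nu}=\mathcal O(\theta^{10K-2})=\mathcal O(\theta^{8K}).$$

Scaling $Z(\nu)$ to $(I,I)$, we see that $Z_p\succ0$ and $\sigma(Z_p,\nu)=\mathcal O(\theta^{8K})$ for small $\theta$. Lemma 2.1 gives $d(Z^+,\nu)=\mathcal O(\theta^{32K})$. Using (3.1) once more,

$$\|H_I(X^+Y^+)-\nu I\|_F\le\big(\|X^+\|\,\|(X^+)^{-1}\|\big)^{1/2}\nu\,d(Z^+,\nu)=\mathcal O(\nu^{15K}).$$

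Thus the tests of Steps 2 and 3 are passed when $\theta$ is small. □

## 4. The scaling predictor.

We now construct a predictor whose cost depends only on $n$. The procedures below are defined for any problem. In Lemmas 4.1, 4.2, and 4.4–4.6 we assume that (1.1) has a solution.

Given exponents $0\le a_1\le\dots\le a_n\le1$, assign to the standard orthonormal coordinates of $\mathcal V$ the *weights*

$$\tfrac12(a_i+a_j)\ \text{ for }X_{ij},\qquad1-\tfrac12(a_i+a_j)\ \text{ for }Y_{ij}.$$

Let $\mathcal V_w$, $\mathcal V_{\le w}$, and $\mathcal V_{<w}$ be the spans of the coordinates of weight $w$, at most $w$, and less than $w$. The component of $z$ in $\mathcal V_w$ is $z_{[w]}$. With $D_\tau=\mathrm{diag}(\tau^{a_i/2})$, the map

$$\Delta_\tau(X,Y)=(D_\tau XD_\tau,\ \tau D_\tau^{-1}YD_\tau^{-1})$$

multiplies $\mathcal V_w$ by $\tau^w$. We also use the action of a nonsingular matrix $G$, and its derivative at $I$ in a direction $A$:

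$$G*(X,Y)=(GXG^T,G^{-T}YG^{-1}),\qquad A\circ(X,Y)=(AX+XA^T,-A^TY-YA).$$

Write $M_Gz=M(G*z)$.

Matrices are partitioned into blocks of equal exponents. For $\delta>0$, let $\mathcal L_\delta$ consist of the matrices supported on the positions $(i,j)$ with $a_i-a_j=2\delta$. The sum $\mathcal L$ of these spaces is the space of strictly block lower triangular matrices, and $\mathrm{low}(\cdot)$ is the orthogonal projection onto it. Entrywise inspection shows that

$$A\circ\mathcal V_w\subset\mathcal V_{w+\delta}\quad(A\in\mathcal L_\delta),\qquad R*\mathcal V_{\le w}=\mathcal V_{\le w} \tag{4.1}$$

for every nonsingular block upper triangular $R$.

**4.1. The limiting frame of the central path.**

LEMMA 4.1. *There are rational exponents $0\le a_1\le\dots\le a_n\le1$, an orthogonal matrix $Q^*$, a matrix $P\succ0$, and $c\in(0,1]$ such that, as $\theta\downarrow0$,*

$$\Delta_\theta^{-1}\big(Q^{*T}*Z(\theta)\big)=(P,P^{-1})+\mathcal O(\theta^c). \tag{4.2}$$

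*Moreover, $Z(\theta)=Z(0)+\mathcal O(\theta^c)$, where $Z(0)$ is a maximally complementary solution: the ranges of $X(0)$ and $Y(0)$ contain those of $X^*$ and $Y^*$, respectively, for every solution $Z^*$.*

*Proof.* Let $Z^*$ be a solution. By (2.4), the path is bounded, and $X^*\bullet Y(\theta)+X(\theta)\bullet Y^*=\mathcal O(\theta)$ for $\theta\le1/2$. Its Puiseux series shows that it converges to a solution at a rate $\theta^c$. Since $Y(\theta)=\theta X(\theta)^{-1}$, we also get $X^*\preceq CX(\theta)$ and $Y^*\preceq CY(\theta)$ for a constant $C$. This proves the last assertion.

For $0<\nu\le\theta\le1/2$, apply (2.1) to $Z(\nu)$ and $(\nu/\theta)Z(\theta)+(1-\nu/\theta)Z^*$. The right side is $\mathcal O(\nu)$, and the left side is at least $\nu X(\nu)\bullet X(\theta)^{-1}$. Hence the norms $|v|_\theta=(v^TX(\theta)v)^{1/2}$ satisfy

$$|v|_\nu\le C'|v|_\theta\qquad(v\in\Re^n,\ 0<\nu\le\theta\le1/2). \tag{4.3}$$

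For fixed $v\ne0$, let $a(v)$ be the leading exponent of the Puiseux series $|v|_\theta^2$. It lies in $[0,1]$, because $X(\theta)$ and $\theta X(\theta)^{-1}$ are bounded. The sets $\{0\}\cup\{v:a(v)\ge a\}$ are nested subspaces. Choose an orthonormal basis $q_1,\dots,q_n$, with $a_i=a(q_i)$ nondecreasing, so that each of these subspaces is spanned by the $q_i$ with $a_i\ge a$. Let $Q^*=[q_1,\dots,q_n]$.

The positive definite matrix $D_\theta^{-1}Q^{*T}X(\theta)Q^*D_\theta^{-1}$ has bounded diagonal and is a Puiseux series. So it equals $P+\mathcal O(\theta^c)$ for some $P\succeq0$, after decreasing $c$ if necessary.

Suppose that $Ph=0$. Put $v_a=\sum_{a_i=a}h_iq_i$ and $v(\theta)=\sum_a\theta^{-a/2}v_a$, where $a$ runs over the distinct exponents. Then $|v(\theta)|_\theta^2\to h^TPh=0$. By (4.3), $|v(4^j\theta)|_\theta\to0$ for $j=0,\dots,n-1$. Since

$$v(4^j\theta)=\sum_a(2^{-a})^j\,\theta^{-a/2}v_a,$$

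inverting a constant Vandermonde matrix gives $\theta^{-a/2}|v_a|_\theta\to0$ for each $a$. Thus $v_a$ lies in the span of the $q_i$ with $a_i>a$, which forces $v_a=0$. Hence $h=0$ and $P\succ0$. The second component of (4.2) follows from $Y(\theta)=\theta X(\theta)^{-1}$. □

Let $\mathcal Q$ be the compact set of matrices $Q^*B$ with $B$ orthogonal and block diagonal. Relation (4.2) holds uniformly for these matrices, with $B^TPB$ in place of $P$. For an orthogonal matrix $Q$, which we call a *frame*, let $e(Q)$ be its Frobenius distance from $\mathcal Q$. For every $Q^*\in\mathcal Q$,

$$e(Q)=\mathcal O\big(\|\mathrm{low}(Q^{*T}Q)\|_F\big). \tag{4.4}$$

Indeed, when an orthogonal matrix is split into four blocks with square diagonal blocks, the two off-diagonal blocks have equal Frobenius norms. So $Q^{*T}Q$ is within the right side of (4.4) of its block diagonal part, and hence of a block diagonal orthogonal polar factor of that part.

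The next lemma is the rigidity property.

LEMMA 4.2. *Let $Q\in\mathcal Q$, and put*

$$\mathcal G_w=\{z_{[w]}:z\in\mathcal V_{\le w},\ M_Qz=0\},\qquad\mathcal G=\textstyle\bigoplus_w\mathcal G_w.$$

*There exists $z_0\in\mathcal V_0$ with $M_Qz_0=b$. For any such $z_0$ and any $\delta>0$, the only $A\in\mathcal L_\delta$ with $A\circ\mathcal G\subset\mathcal G$ and $A\circ z_0\in\mathcal G$ is $A=0$.*

*Proof.* The space $\mathcal G$ is monotone. Indeed, each of its elements is the limit, as $\tau\downarrow0$, of $\Delta_\tau^{-1}\sum_w\tau^wz^w$ with $z^w\in\mathcal V_{\le w}\cap\ker M_Q$, and $\Delta_\tau^{-1}\ker M_Q$ is monotone.

Let $\tilde Z=(P,P^{-1})$ be the limit in (4.2) for $Q$, and expand $Q^T*Z(\theta)=\sum_{w\ge0}\theta^wC_w$. By (4.2), $C_w\in\mathcal V_{\le w}$ and $(C_w)_{[w]}=\tilde Z_{[w]}$. Comparing coefficients in $MZ(\theta)=b+\theta r$ gives $M_QC_0=b$ and $M_QC_w=0$ for $0<w<1$. Thus $C_0$ is a possible $z_0$, and for any choice of $z_0$,

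$$\tilde Z_{[0]}-z_0\in\mathcal G_0,\qquad\tilde Z_{[w]}\in\mathcal G_w\quad(0<w<1).$$

Also $A\circ\tilde Z_{[1]}=0$ by (4.1), since no weight exceeds $1$. The assumptions on $A$ therefore imply $A\circ\tilde Z\in\mathcal G$. With $B=P^{-1/2}AP^{1/2}$, monotonicity of $\mathcal G$ yields

$$0\le-(AP+PA^T)\bullet(A^TP^{-1}+P^{-1}A)=-\|B+B^T\|_F^2.$$

So $B$ is both skew-symmetric and nilpotent, and hence zero. □

**4.2. Improving a frame.** The following procedure is a Gauss–Newton-type step for the linear dependencies among $b$ and the columns of $M_Q$ that hold when $Q\in\mathcal Q$. Its inputs are exponents, a frame $Q$, and a tolerance $\eta>0$. We write $\mathrm{orth}(G)$ for the orthogonal factor in the QR factorization of $G$.

PROCEDURE F.

*Step* F1. Run through the weights $w$ in increasing order. While some column of $M_Q$ of weight $w$ is at distance more than $\eta$ from the span of the pivot columns chosen so far, choose a farthest one as the next pivot. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the pivot columns, and let $l_i$ be the weight of the $i$th pivot. Put $y_i=M_Q^Tu_i$. Let $\Pi_w$ be the orthogonal projector onto $\{u_i:l_i\le w\}^\perp$.

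*Step* F2. Let $\xi_1,\xi_2,\dots$ be the nonpivot coordinate vectors, with weights $w_1,w_2,\dots$. For $j\ge1$, put $b_j=0$ and obtain $z_j$ by adding to $\xi_j$ the combination of pivot coordinate vectors of weight at most $w_j$ for which $M_Qz_j=\Pi_{w_j}M_Q\xi_j$. Put $w_0=0$ and $b_0=b$, and let $z_0$ be the combination of pivot coordinate vectors of weight $0$ with $M_Qz_0=b-\Pi_0b$.

*Step* F3. Put $\hat y_i=(y_i)_{[l_i]}$, $\hat z_j=(z_j)_{[w_j]}$, and

$$\rho_{ij}(B)=\langle y_i,z_j+B\circ z_j\rangle-u_i^Tb_j.$$

Run through the $\delta>0$ with $\mathcal L_\delta\ne\{0\}$ in decreasing order. With $A_{>\delta}=\sum_{\delta'>\delta}A_{\delta'}$ already known, let $A_\delta\in\mathcal L_\delta$ minimize

$$\sum_{(i,j):\ l_i-w_j=\delta}\big(\rho_{ij}(A_{>\delta})+\langle\hat y_i,A_\delta\circ\hat z_j\rangle\big)^2. \tag{4.5}$$

The procedure fails if a minimizer is not unique. Otherwise it returns $A=\sum_\delta A_\delta$ and $Q^+=\mathrm{orth}(Q(I+A))$.

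LEMMA 4.3. *On any input, Procedure* F *can be carried out in $\mathcal O(n^6)$ operations.*

*Proof.* Forming $M_Q$ and performing Steps F1 and F2 takes $\mathcal O(N^3)$ operations. For a matrix unit $E$, the matrix $T_E$ of the map $z\mapsto E\circ z$ has $\mathcal O(n)$ nonzero entries. So keeping all the vectors $A_{>\delta}\circ z_j$ up to date costs $\mathcal O(n^5)$ in total.

Each pair $(i,j)$ occurs for at most one $\delta$. Hence all the numbers $\rho_{ij}(A_{>\delta})$, and the sums $\sum_i\rho_{ij}(A_{>\delta})\hat y_i$ for all $j$ and $\delta$, cost $\mathcal O(N^3)$. From these sums we obtain the right sides of all normal equations in $\mathcal O(n^5)$ operations.

Form $H_y=\sum_i\hat y_i\hat y_i^T$ and $H_z=\sum_j\hat z_j\hat z_j^T$ once. By (4.1), $\langle\hat y_i,E\circ\hat z_j\rangle=0$ if $E\in\mathcal L_\delta$ and $l_i-w_j\ne\delta$. So the entry of the normal matrix indexed by matrix units $E,E'\in\mathcal L_\delta$ is $\mathrm{tr}(T_E^TH_yT_{E'}H_z)$, which costs $\mathcal O(n^2)$. There are at most $n^4$ such entries. Solving the normal equations costs $\sum_\delta\mathcal O((\dim\mathcal L_\delta)^3)=\mathcal O(n^6)$. □

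LEMMA 4.4. *Apply Procedure* F *with the exponents of Lemma* 4.1*. If $\eta$ is sufficiently small and $e=e(Q)\le\eta^{3/2}$, then it does not fail, and*

$$\|A\|_F=\Theta(e),\qquad e(Q^+)=\mathcal O(e^2),$$

*with constants independent of $Q$ and $\eta$.*

*Proof.* Let $Q^*\in\mathcal Q$ be nearest to $Q$. By (4.1), the spaces $\mathcal R_w=M_{Q^*}\mathcal V_{\le w}$ and $\mathcal R_{<w}=M_{Q^*}\mathcal V_{<w}$ are the same for all $Q^*\in\mathcal Q$. By Lemma 4.2, $b\in\mathcal R_0$. Let $\Pi_w^*$ be the orthogonal projector onto $\mathcal R_w^\perp$.

(i) *The ranks are found correctly.* By compactness there is $\kappa>0$, independent of $Q^*$ and $w$, such that every unit vector of $\mathcal R_w$ has an inner product of modulus at least $2\kappa$ with some column of $M_{Q^*}$ of weight at most $w$. We show by induction that each pivot is chosen at distance at least $\kappa$, and that exactly $\dim\mathcal R_w$ pivots have been chosen when weight $w$ is finished.

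Consider a moment at which weight $w$ is being processed. The earlier pivot columns are bounded and were chosen at distances at least $\kappa$, so their matrix has smallest singular value bounded away from zero. The corresponding columns of $M_{Q^*}$ differ from them by $\mathcal O(e)$. These columns are therefore independent, and the projectors onto the two spans differ by $\mathcal O(e)$. By induction, their span $\mathcal R$ satisfies $\mathcal R_{<w}\subset\mathcal R\subset\mathcal R_w$.

If $\mathcal R\ne\mathcal R_w$, apply the definition of $\kappa$ to a unit vector in $\mathcal R_w\cap\mathcal R^\perp$. This shows that some column of $M_Q$ of weight $w$ is at distance at least $2\kappa-\mathcal O(e)\ge\kappa>\eta$. If $\mathcal R=\mathcal R_w$, all these distances are $\mathcal O(e)$, hence less than $\eta$. The induction is complete. It follows that

$$\Pi_w-\Pi_w^*=\mathcal O(e),\qquad z_j=\mathcal O(1),\qquad M_Qz_j-b_j=\mathcal O(e). \tag{4.6}$$

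For $w<l_i$ we have $u_i=\Pi_wu_i$, so $u_i$ is within $\mathcal O(e)$ of $\mathcal R_w^\perp$. In particular,

$$(y_i)_{[w]}=\mathcal O(e)\qquad(w<l_i). \tag{4.7}$$

(ii) *The exact correction has residual $\mathcal O(e^2)$.* Block LU factorization gives $Q^TQ^*=(I+A^*)R$, with $A^*\in\mathcal L$, $A^*=\mathcal O(e)$, and $R=I+\mathcal O(e)$ block upper triangular. Applying (4.4) to $Q^{*T}Q=R^{-1}(I+A^*)^{-1}$ shows that $\|A^*\|_F=\Theta(e)$.

Put $G=Q(I+A^*)=Q^*R^{-1}$. By (4.1) and (4.6), the vector $M_Gz_j-b_j$ belongs to $\mathcal R_{w_j}$ and is $\mathcal O(e)$. For $l_i>w_j$, its inner product with $u_i$ is thus $\mathcal O(e^2)$. Since $(I+A^*)*z_j=z_j+A^*\circ z_j+\mathcal O(e^2)$, we obtain $\rho_{ij}(A^*)=\mathcal O(e^2)$.

Let $l_i-w_j=\delta$. The vector $(A^*-A^*_{>\delta})\circ z_j$ is $\mathcal O(e)$ and lies in $\mathcal V_{\le l_i}$, and its component of weight $l_i$ is $A^*_\delta\circ\hat z_j$. Hence (4.7) gives

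$$\rho_{ij}(A^*_{>\delta})+\langle\hat y_i,A^*_\delta\circ\hat z_j\rangle=\mathcal O(e^2). \tag{4.8}$$

(iii) *The problems* (4.5) *are uniformly well posed.* Define $J_\delta B=(\langle\hat y_i,B\circ\hat z_j\rangle)_{l_i-w_j=\delta}$ for $B\in\mathcal L_\delta$. We claim that $\|J_\delta B\|\ge\kappa'\|B\|_F$ for a fixed $\kappa'>0$ and all small $\eta$.

If not, there is a sequence of inputs with $\eta\to0$, and of unit matrices $B\in\mathcal L_\delta$, along which $J_\delta B\to0$. Pass to a subsequence on which the pivot positions are fixed and $Q,u_i,z_j,B$ converge. Denote the limits by the same letters. Then $Q\in\mathcal Q$, $M_Qz_j=b_j$, and $\{u_i:l_i\le w\}$ is an orthonormal basis of $\mathcal R_w$.

The $z_j$ with $j\ge1$ and $w_j\le w$ are independent, as their nonpivot coordinates show. Their number is $\dim\mathcal V_{\le w}-\dim\mathcal R_w$, so they form a basis of $\mathcal V_{\le w}\cap\ker M_Q$. Hence the $\hat z_j$ with $j\ge1$ span $\mathcal G$. Also $\hat z_0=z_0$.

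Fix $j\ge0$, and put $w=w_j+\delta$ and $v=B\circ\hat z_j\in\mathcal V_w$. Since $J_\delta B=0$, the vector $M_Qv\in\mathcal R_w$ is orthogonal to all $u_i$ with $l_i=w$. Thus $M_Qv\in\mathcal R_{<w}$, which means that $v\in\mathcal G_w$. Lemma 4.2 now gives $B=0$, a contradiction.

(iv) *Conclusion.* By (iii) and (4.8),

$$A_\delta-A_\delta^*=\mathcal O\big(\|A_{>\delta}-A^*_{>\delta}\|_F+e^2\big).$$

Downward induction on $\delta$ yields $A=A^*+\mathcal O(e^2)$, and so $\|A\|_F=\Theta(e)$. Finally, $Q^+=Q(I+A)R'$ with $R'$ upper triangular and bounded. Hence $Q^{*T}Q^+=R^{-1}R'+\mathcal O(e^2)$, and (4.4) gives $e(Q^+)=\mathcal O(e^2)$. □

**4.3. The predictor.** The scaling predictor keeps an integer $q$ and a frame $Q$ from one call to the next. Initially $q=1$ and $Q=I$. Given $Z^k$ and $\theta=\theta^k\le1/2$, it sets $\eta=(\log(1/\theta))^{-1/2}$ and proceeds as follows.

*Step* P1. By Cholesky factorization with diagonal pivoting, write $X^k=L\,\mathrm{diag}(p_i)L^T$. Here $p_1\ge\dots\ge p_n>0$, and $L$ is a row permutation of a unit lower triangular matrix with entries in $[-1,1]$. Round each $\log p_i/\log\theta$ to the nearest multiple of $1/q$ in $[0,1]$, breaking ties downward. If some rounding error exceeds $\eta$, increase $q$ by one and return no point. Otherwise use the rounded numbers as exponents.

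*Step* P2. If $\|\mathrm{low}(Q^TL)\|_F>\eta^2$, reset $Q$ to $\mathrm{orth}(L)$.

*Step* P3. Run Procedure F. If it fails, return no point. Otherwise replace $Q$ by $Q^+$.

*Step* P4. If $\|A\|_F\le\theta$, return $Z_p=Q*\Delta_\theta(Q^T*Z^k)$. Otherwise return no point.

LEMMA 4.5. *Use the exponents of Lemma* 4.1*. If $Z\in\mathcal N(\theta)$ and $e(Q)=\mathcal O(\theta^2)$, then $Z_p=Q*\Delta_\theta(Q^T*Z)$ is positive definite and, as $\theta\downarrow0$,*

$$\sigma(Z_p,\theta^2)\le8.5\,d(Z,\theta)+\mathcal O(\theta^c).$$

*Proof.* Positive definiteness is clear. Define $S_\tau W=\Delta_\tau^{-1}(Q^T*W)$ and $\hat Z=S_\theta Z$. Then $S_{\theta^2}Z_p=\hat Z$, so scale invariance gives $d(Z_p,\theta^2)=d(Z,\theta)$.

Let $Q^*\in\mathcal Q$ be nearest to $Q$. For $\tau\in\{\theta,\theta^2\}$ we have $D_\tau^{-1}Q^TQ^*D_\tau=I+\mathcal O(\theta)$. By (4.2),

$$S_\tau Z(\tau)=(D_\tau^{-1}Q^TQ^*D_\tau)*\Delta_\tau^{-1}\big(Q^{*T}*Z(\tau)\big)=(P,P^{-1})+\mathcal O(\theta^c).$$

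Lemma 2.2 gives $\|S_\theta Z(\theta)-\hat Z\|_{\hat Z,1}\le2.5\,d(Z,\theta)$. In particular, $\hat X$ and $\hat X^{-1}$ are bounded. Therefore

$$f(Z_p,\theta^2)\le\|S_{\theta^2}Z(\theta^2)-\hat Z\|_{\hat Z,1}\le2.5\,d(Z,\theta)+\mathcal O(\theta^c).\qquad\square$$

LEMMA 4.6. *If Algorithm* A *stays in the scaling mode, then all but finitely many iterations are long steps, and $Z^k\to Z(0)$ R-quadratically.*

*Proof.* By Lemma 2.3, $\theta=\theta^k$ and $\eta=\eta_k$ tend to zero. Let $a_i$ be the exponents of Lemma 4.1. By Lemmas 2.2 and 4.1, $Q^{*T}X^kQ^*$ lies between two fixed positive multiples of $D_\theta^2$. The matrices $L$ and $L^{-1}$ are bounded in terms of $n$, so the Courant–Fischer theorem gives $p_i=\Theta(\theta^{a_i})$. Thus

$$\log p_i/\log\theta=a_i+\mathcal O(\eta^2).$$

For large $k$, Step P1 therefore cannot increase $q$ when $q$ is a common denominator of the $a_i$. Hence $q$ is eventually constant. From then on the rounding errors are at most $\eta$, so the rounded numbers eventually equal the $a_i$.

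The columns $L_j$ of $L$ satisfy $p_jL_jL_j^T\preceq X^k$. Hence $(q_i^TL_j)^2=\mathcal O(\theta^{a_i-a_j})$, where $q_i$ is the $i$th column of $Q^*$. It follows that $\mathrm{low}(Q^{*T}L)=\mathcal O(\eta^4)$, uniformly in $Q^*\in\mathcal Q$. After Step P2 we have $\|\mathrm{low}(Q^TL)\|_F\le\eta^2$. The identity $Q^{*T}Q=(Q^{*T}L)(Q^TL)^{-1}$ and (4.4) then give $e(Q)=\mathcal O(\eta^2)$.

So Lemma 4.4 applies for large $k$, and Step P3 leaves a frame with error $\mathcal O(\eta_k^4)$. At the next call, the quantity tested in Step P2 is $\mathcal O(\eta_k^4)$, whereas $\eta_{k+1}^2\ge\eta_k^2/2$. Hence the frame is reset only finitely often. After that its error tends to zero quadratically, by Lemma 4.4. The corrections $A^k$ in Step P3 therefore satisfy

$$\|A^k\|_F\le\exp(-c'2^k) \tag{4.9}$$

for some $c'>0$ and all large $k$.

If $k$ is large and $\|A^k\|_F\le\theta$, then the new frame has error $\mathcal O(\theta^2)$ by Lemma 4.4. Lemma 4.5 gives, for a fixed $C\ge1$,

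$$\sigma(Z_p,\theta^2)\le\sigma_k:=8.5\,d(Z^k,\theta^k)+C(\theta^k)^c\le0.1,$$

and the iteration is a long step. Now a long step doubles $\log(1/\theta^k)$, while a short step from $\theta^k\le1/2$ multiplies it by less than $3/2$. Infinitely many short steps would thus imply $\log(1/\theta^k)=o(2^k)$. By (4.9), we would then have $\|A^k\|_F\le\theta^k$ for all large $k$, so all late steps would be long. This contradiction proves the first assertion.

For large $k$, Lemma 2.1 now yields

$$\sigma_{k+1}\le544\,\sigma_k^4+C(\theta^k)^{2c}\le7\sigma_k^2.$$

As $7\sigma_k\le0.7$, the sequence $\sigma_k$ tends to zero quadratically. Lemmas 2.2 and 4.1, together with (2.2) and (2.4), give $\|Z^k-Z(0)\|=\mathcal O(\sigma_k)$. □

## 5. The convergence theorem.

We can now state the result that replaces [9, Theorem 3.6].

THEOREM 5.1. *Apply Algorithm* A*, with any $\omega^*\ge1$, to a monotone SDLCP* (1.1)*. For every $k$,*

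$$Z^k\succ0,\qquad MZ^k-b=\theta^kr,\qquad0.99\,n\theta^k\le X^k\bullet Y^k\le1.01\,n\theta^k.$$

(a) *If* (1.1) *is not strongly infeasible, then $\theta^k\to0$ and*

$$\theta^{k+1}=(\theta^k)^2\quad\text{for all sufficiently large }k.$$

*Thus the residual and the gap converge to zero Q-quadratically. The number of operations per iteration is bounded by a constant that depends only on the problem and $\omega^*$.*

(b) *If Hypothesis* H *holds, then in addition every iteration costs $\mathcal O(n^6)$ operations, with an absolute constant. For each $\epsilon\in(0,1)$, we have $\theta^k\le\epsilon$ once $k\ge155\,n(\omega^*)^2\log(1/\epsilon)$. The iterates converge R-quadratically to a maximally complementary solution.*

(c) *If* (1.1) *is strongly infeasible, then $\theta^k\downarrow\theta_*>0$. Every accumulation point $(\bar X,\bar Y)$ of $Z^k/\|Z^k\|$ certifies infeasibility: $\bar Y\bullet X+\bar X\bullet Y$ is nonnegative on $\mathcal C$ and is a negative constant on $\mathcal F$.*

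*Proof.* The first display and (c) follow from Lemma 2.3 and (2.2).

Apart from its predictor, an iteration solves a fixed number of linear systems and least-squares problems of order $\mathcal O(N)$. By Lemma 4.3, an iteration in the scaling mode therefore costs $\mathcal O(n^6)$ operations.

Suppose that the problem is not strongly infeasible. Then $\theta^k\to\theta_*=0$ by Lemma 2.3. If the algorithm stays in the scaling mode, the iterates are bounded, and any accumulation point solves (1.1). Lemma 4.6 then gives (a).

Otherwise the algorithm enters the series mode. If it took infinitely many short steps, then $K$ would equal the integer $\bar K$ of Lemma 3.1 at some iteration with $\theta^k\le\bar\theta$. Long steps leave $K$ unchanged, so by that lemma every later iteration would be long, a contradiction. Hence all late iterations are long steps with one value of $K$. The test in Step 3 ensures that, after the first of them, no preliminary centering is needed. Each predictor call then consists of one factorization and the computation of $14K^2$ Taylor coefficients. This proves (a).

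Under Hypothesis H, Lemma 2.4 shows that the algorithm stays in the scaling mode and gives the iteration bound. Lemmas 4.1 and 4.6 give the convergence of the iterates. This proves (b). □

Under Hypothesis H, the total work needed to reach $\theta^k\le\epsilon$ is therefore at most $C+\mathcal O(n^6\log\log(1/\epsilon))$ as $\epsilon\downarrow0$, where only the additive constant $C$ depends on the problem. As in [9], the quadratic rate is asymptotic: we give no bound on the iteration at which it begins. When Hypothesis H fails, we do not claim that the cost of an iteration is polynomial in $n$.
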